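# Lost Auctions as a Control Group: Tail-Dependent Minimax Rates for Return-on-Spend Bidding with Unknown Uplift

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who values impressions by their causal uplift needs lost auctions to verify a Return-on-Spend (RoS) constraint. We determine what this costs in the linear first-price model of Hu et al. (2026), assuming i.i.d. contexts, observed competing bids, a known Slater margin and no free impressions.

To each continuous law $G$ of the competing-bid noise we attach an explicit tail functional $N_T(G)\in[\sqrt T,T^{2/3}]$. One algorithm, which does not know $G$, meets the realized constraint with probability at least $1-1/T$ and has regret $\tilde O(\sqrt d\,N_T(G))$. It is not claimed to be computationally efficient.

For fixed dimension $d\ge2$ and a small fixed margin, this regret is optimal up to logarithms for **every** centered $G$ with bounded density supported in an interval of length $1/2$, even if $G$ is known. For the same laws, $N_T(G)$ decides which rates $\tilde O(T^e)$, $e\ge1/2$, are attainable for regret and expected violation together. Over $\beta$-Hölder noise densities, $0\le\beta\le1$, the minimax rate is $\tilde\Theta(T^{2/(3+\beta)})$ under both criteria.

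## 1. Introduction

Automated bidders in **First-Price Auctions (FPA)** are often asked to return at least one dollar of value per dollar spent. When value means uplift, the return is never observed. A win reveals the outcome with the ad, and only a loss reveals the outcome without it.

Hu et al. (2026) introduced this constrained problem, with the uplift and the highest competing bid both linear in a shared context. Their conference manuscript assumes Gaussian bid noise and states $\tilde O(d\sqrt T)$ regret. It presents the Gaussian assumption as a convenience, and concludes that the RoS constraint leaves the learning rate unchanged. We ask: *for which noise laws is this true, and what is the rate for the others?*

The answer depends on the upper tail of the noise. If the tail fades gradually, an optimal bidder loses some auctions anyway, and these form a free control group. If the tail ends abruptly, the optimal bid may win almost surely, and controls must be bought by giving up impressions.

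**Challenges.** The number of free controls varies with the Lagrange multiplier. A small multiplier leads to high bids and a very noisy estimate of the constraint, but it also makes a safety reserve cheap. An optimal algorithm must balance these effects at every scale. It must also estimate very small losing probabilities to good relative accuracy, even when the density is discontinuous.

**Our Contributions.** Under Assumptions 2.1–2.3 we prove the following.

- **A Rate for Each Noise Law:** Regret $\tilde O(\sqrt d\,N_T(G))$ is attainable for every continuous $G$ (Theorem 2.4). For fixed $d\ge2$ and a small fixed margin, it is optimal for every centered law with bounded density supported in an interval of length $1/2$, when the constraint must hold with high probability. For these laws the expected constraint admits the same exponents $e\ge 1/2$ (Theorem 2.5).
- **A Continuum of Exponents:** With $d$ and the margin fixed in this way, the minimax rate over $\beta$-Hölder densities is $\tilde\Theta(T^{2/(3+\beta)})$ (Theorem 2.6). The lower bound holds with the bid distribution known, so it is unrelated to density estimation.
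- **Distribution-Free Bid Estimation:** With i.i.d. contexts, the conditional bid distribution can be estimated with Bernstein-type accuracy, in mean square over the context, without smoothness or tail conditions (Lemma 3.1).

### 1.1. Related Work

**Bidding with Uplift Values:** Wen et al. (2025) obtain $\tilde O(\sqrt{dT})$ unconstrained regret for every known bid law with bounded density. The effect studied here is therefore absent without the constraint.

The closest work is Hu et al. (2026), whose conference numbering we use. Their Theorem 5.1 states $\tilde O(\sqrt T)$ regret and expected violation without listing Gaussian noise among its hypotheses. Their revised arXiv version replaces Gaussian noise by a Lipschitz noise CDF and announces the same rates. Proposition 5.1 shows that neither set of standing assumptions suffices for both bounds at once. For Gaussian noise we confirm the exponent $1/2$ and improve $d\sqrt T$ to $\sqrt{dT}$, although our algorithm is given the Slater margin.

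**Bidding and Learning with Constraints:** Square-root rates under RoS constraints are known when values are seen before bidding (Feng et al., 2023; Li et al., 2025) or after winning (Vijayan et al., 2025). Aggarwal (2026) uses two shifted constraints to prove a $\sqrt{T\log T}$ lower bound when constraint values carry noise of fixed variance. Our lower bounds also shift the constraint, but the information per round depends on the bid.

**Inference with Little Overlap:** Simchi-Levi & Wang (2023) quantify the conflict between regret and treatment-effect estimation, which is the mechanism behind our endpoint $T^{2/3}$. Khan & Tamer (2010) show that tails govern the rates of inverse-propensity estimators when the propensities are given. Here the bidder chooses them.

## 2. Problem Formulation and Main Results

### 2.1. Notations

We write $y^+=\max(y,0)$ and $y^-=(-y)^+$. Tildes hide powers of $\log T$. The operator $\mathbb E_t$ conditions on all rounds before $t$, but not on $x_t$. In the upper bound $T\ge3$, and $C$ is a constant that depends only on the margin $\delta$ and may change from line to line.

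### 2.2. Problem Formulation

In round $t$ the bidder sees $x_t\in\mathbb R^d$ and either bids $b_t\in[0,1]$ or abstains, written $b_t=\bot$. Let $m_t$ be the highest competing bid and $W_t=\mathbb I[b_t\ge m_t]$, with $W_t=0$ on abstention. The potential outcomes are $v_{t,0},v_{t,1}\in[0,1]$. The bidder observes $m_t$ and $Y_t=v_{t,W_t}$. The reward and the RoS surplus are
$$r_t=W_t(v_{t,1}-v_{t,0}),\qquad g_t=r_t-W_tb_t .$$

**Assumption 2.1** (Linear Model). The tuples $(x_t,v_{t,0},v_{t,1},\xi_t)$ are i.i.d., and
$$\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_\star^\top x_t=:v_t,\qquad m_t=\phi_\star^\top x_t+\xi_t ,$$
with $\|x_t\|_2,\|\theta_\star\|_2\le1$. The noise $\xi_t$ is independent of $(x_t,v_{t,0},v_{t,1})$ and has a continuous CDF $G$.

We put $S=1-G$, $F_t(b)=G(b-\phi_\star^\top x_t)$ and $F_t(\bot)=0$.

### 2.3. RoS Constraint and Regret Definition

A policy $\pi$ maps contexts to distributions over actions. Let $r(\pi)$ and $g(\pi)$ be its expected one-round reward and surplus, and let $\mathrm{OPT}=\sup\{r(\pi):g(\pi)\ge0\}$. The regret and the expected violation are
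$$R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_t r_t,\qquad V_T=-\mathbb E\sum_t g_t .$$
An algorithm is **safe** on an instance if $\mathbb P(\sum_t g_t<0)\le1/T$. Safety implies $V_T\le2$.

**Assumption 2.2** (Slater Condition). Some policy has $g(\pi)\ge\delta$, where $\delta\in(0,1]$ is known.

**Assumption 2.3** (No Free Impressions). $\mathbb P(m_t>0\mid x_t)\ge\delta$ almost surely.

Assumption 2.3 is automatic for positive competing bids. For Gaussian noise and bounded $\phi_\star$ it holds after decreasing $\delta$. We assume neither overlap nor context diversity.

### 2.4. Main Results

Define the **edge slope** and the **tail functional**
$$\kappa(z)=\inf_{0<h\le1}\frac{S(z-h)}{h},\qquad N_T(G)=\sup_{z:\,S(z)>0}\min\Big\{TS(z),\ \kappa(z)\sqrt{T/S(z)}\Big\}.\tag{1}$$

To interpret (1), consider a bid at noise level $z$. It yields about $TS(z)$ controls, so the total uplift is known to within about $\sqrt{T/S(z)}$. Building that reserve by shading bids costs about $\kappa(z)$ per unit. Doubling the control group costs about $TS(z)$.

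The function $\kappa$ is nonincreasing and $S\le\kappa\le1$. For real $T\ge1$,
$$\sqrt T\le N_T(G)\le T^{2/3},\qquad N_T(G)/\sqrt T\ \text{ is nondecreasing in }T.\tag{2}$$
The lower bound follows by letting $z\to-\infty$, and the upper bound from $\min\{x,y\}\le x^{1/3}y^{2/3}$.

**Theorem 2.4.** *Under Assumptions 2.1–2.3, Algorithm 2, given only $T$, $d$ and $\delta$, is safe and satisfies*
$$R_T\le C\sqrt d\,N_T(G)\log^2T .$$

Let $\mathcal G_L$ be the set of mean-zero laws that have density at most $L$ and are supported in an interval of length $1/2$. Fix $d$, $\delta$ and $G$, and consider all instances with noise law $G$ that satisfy Assumptions 2.1–2.3. We define two minimax values, allowing algorithms to know $G$:

- $M_T^{\rm safe}(G)$ is the minimax regret among algorithms that are safe on all these instances.
- $M_T^{\rm exp}(G)$ is the minimax value of $\max\{R_T,V_T\}$ among all algorithms. This is the criterion of Hu et al. (2026).

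**Theorem 2.5.** *Fix $G\in\mathcal G_L$, $d\ge2$ and $\delta\le1/(16L)$. As $T\to\infty$:*

1. *$M_T^{\rm safe}(G)=\tilde\Theta(N_T(G))$.*
2. *For each $e\ge1/2$, $M_T^{\rm exp}(G)=\tilde O(T^e)$ if and only if $N_T(G)=\tilde O(T^e)$.*

**Theorem 2.6.** *Fix $d\ge2$.*

1. *Let $\delta\le1/(16L)$ and let $G\in\mathcal G_L$ have upper endpoint $z_+$. Suppose $S(z_+-u)=\Theta(u^\alpha)$ as $u\downarrow0$, with $1\le\alpha\le2$. Then both minimax values are $\tilde\Theta(T^{2/(2+\alpha)})$.*
2. *Let $\beta\in[0,1]$, $K\ge16$ and $\delta\le1/64$. Consider all laws with a density satisfying $|f(u)-f(u')|\le K|u-u'|^\beta$ for all real $u\ne u'$. Over this class both minimax rates are $\tilde\Theta(T^{2/(3+\beta)})$, whether or not the law is known.*

For example, on an interval of length $1/2$, uniform noise gives $T^{2/3}$, semicircular noise gives $T^{4/7}$, and triangular noise gives $\sqrt T$.

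## 3. Estimating the Competing Bid Distribution without Smoothness

Near a sharp edge of $G$, a small error in $\phi_\star$ causes a large relative error in the losing probability. We therefore choose a coefficient whose residuals look independent of the context, including in the tails. Estimation by independence goes back to Manski (1983) and Brown & Wegkamp (2002). We measure the discrepancy on the square-root scale.

Let $P_t$ be the empirical law of $(x_s,m_s)_{s<t}$. Below, $A$ ranges over the events $\{w^\top x\ge c\}$, with $w=0$ allowed. The set $J$ ranges over half-lines $(u,\infty)$ and $(-\infty,u]$, and $J_\varphi$ is the event $\{m-\varphi^\top x\in J\}$. Put $\eta_t=\sqrt{C'd\log T/t}$ for a large absolute constant $C'$.

---

**Algorithm 1** Residual-Independence CDF Estimation ($t\ge2$)

1. Let $\hat\phi_t$ be any $\varphi$ that passes the following test, or $0$ if none does:
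$$\Big|\sqrt{P_t(A\cap J_\varphi)}-\sqrt{P_t(A)P_t(J_\varphi)}\Big|\le3\eta_t\quad\text{for all }A,J .$$
2. Set $\hat S_t(u)=\frac1t\sum_{s<t}\mathbb I[m_s-\hat\phi_t^\top x_s>u]$.
3. **Return** $\hat F_t(b)=1-\hat S_t(b-\hat\phi_t^\top x_t)$, with $\hat F_t(\bot)=0$.

---

The test depends on $\varphi$ only through the ordering of the residuals, so the search has finitely many cases. Define
$$\epsilon_t=\sup_b\max\Big\{\big|\hat F_t(b)^{1/2}-F_t(b)^{1/2}\big|,\ \big|(1-\hat F_t(b))^{1/2}-(1-F_t(b))^{1/2}\big|\Big\}.$$

**Lemma 3.1** (Distribution-Free Oracle). *Let $D=C_0d\log^2T$ for a large absolute constant $C_0$. Under Assumption 2.1, with probability at least $1-T^{-2}$, the following hold for all $2\le t\le T$:*

1. *$\mathbb E_t\epsilon_t^2\le D/t$.*
2. *For some shift $u_t$, $\ \sup_u|\hat S_t(u)^{1/2}-S(u-u_t)^{1/2}|\le\sqrt{D/t}$.*

The proof is in Appendix A. Wen et al. (2025) build a related oracle for arbitrary contexts, assuming smoothness and $G'\lesssim\sqrt{G(1-G)}$ in the tails. With i.i.d. contexts, estimation needs neither condition. A one-sided analogue returns for a different reason: by (1), $N_T(G)=O(\sqrt T)$ exactly when $\kappa\lesssim\sqrt S$.

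## 4. A Primal-dual Algorithm with Free Controls

Algorithm 2 couples two rules. The multiplier is inversely proportional to the banked surplus, and the losing probability is kept above a multiple of the squared multiplier. The noise in the surplus estimate is then at most proportional to the bank itself. Setting aside half of the highest balance reached covers this noise.

The other ingredients are borrowed. We use a log-barrier reduction to regression (Foster & Rakhlin, 2020; Foster et al., 2020), regression on a centered treatment (Robinson, 1988; Krishnamurthy et al., 2018), and constraint tightening (Mahdavi et al., 2012).

For a nonincreasing function $R\ge0$, let $N_n[R]$ denote (1) with $R$ in place of $S$ and $n$ in place of $T$. The constants $C_1\ge12$ and $C_2\ge1$ depend only on $\delta$ and are fixed in Appendix B.

---

**Algorithm 2** Bidding with Free Controls

**Burn-in.** Put $n=T/D$ and $t_0=\lceil\sqrt{DT}\rceil$. If $n<16$, always abstain. Otherwise abstain for $t<t_0$, and set
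$$p=\tfrac5nN_n[\hat S_{t_0}+n^{-1/2}],\quad \Lambda=4/\delta,\quad a=C_1pT,\quad\gamma=C_2p\log T,\quad Q_{t_0}=0 .$$
If $\gamma>\delta/2$, abstain in all remaining rounds.

**For** $t=t_0,\dots,T$:

1. **Multiplier and floor.** Put $H_t=\max_{t_0\le s\le t}Q_s$, $Z_t=Q_t-H_t/2$, and
$$\lambda_t=\frac{\Lambda a}{a+Z_t^+},\qquad \ell_t=\max\Big\{p,\ \frac{(\delta^2\lambda_t/18)^2}{p^2n}\Big\}.$$
2. **Primal planning.** Put $\hat v_t=\hat\theta_t^\top x_t$. For a distribution $\mu$ over actions, let
$$\hat q(\mu)=\int\hat F_t\,d\mu,\qquad \hat J_t(\mu)=\int\hat F_t(b)\Big(\hat v_t-\frac{\lambda_tb}{1+\lambda_t}\Big)d\mu .$$
Let $\mu_t$ maximize $\hat J_t(\mu)+p\log\big(\hat q(\mu)(1-\hat q(\mu))\big)$ subject to $\hat q(\mu)\le1-\ell_t$. Put $\hat q_t=\hat q(\mu_t)$ and play $b_t\sim\mu_t$.
3. **Bank update.** Put $Q_{t+1}=Q_t+y_t$, where $y_t=\hat g_t-e_t-\gamma$ and
$$\hat g_t=W_t(Y_t-b_t)-\frac{\hat q_t}{1-\hat q_t}(1-W_t)Y_t,\qquad e_t=3\sqrt{\frac D{t\ell_t}} .$$
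4. **Value update.** Obtain $\hat\theta_{t+1}$ by Online Newton Step on the unit ball, started at $\hat\theta_{t_0}=0$, with loss $(Y_t-(W_t-\hat q_t)\theta^\top x_t)^2$.

---

The maximizer in Step 2 exists. Indeed, $\hat F_t$ is a positive right-continuous step function on $[0,1]$, so only $\bot$, $0$ and the jump points matter.

Let $\pi_t$ be the policy $x_t\mapsto\mu_t$. Let $J_t$ be $\hat J_t$ with $F_t,v_t$ in place of $\hat F_t,\hat v_t$. Under Assumptions 2.1–2.3, the next four lemmas hold together with probability at least $1-1/T$. The first assumes $n\ge16$, and the others also assume that the main loop is entered. Sums run over $t_0\le t\le T$.

**Lemma 4.1** (Calibration). *We have $N_n(G)/n\le p\le40N_n(G)/n$. If $p<1$, then $\kappa(z)^2\le p^2n\max\{S(z),p\}$ for all $z$.*

The next lemma links the tail to the algorithm. Any floor above $p$ is one that the optimal bid already respects.

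**Lemma 4.2** (Free Controls). *Let $b_t^*$ maximize $J_t$. If $\ell_t>p$, then $1-F_t(b_t^*)\ge4\ell_t$.*

**Lemma 4.3** (Primal Gap). *$\sum_t\mathbb E_t[J_t(b_t^*)-J_t(\mu_t)]\le CpT\log T$.*

Let $\Psi(z)=\Lambda a\log(1+z/a)$ for $z\ge0$ and $\Psi(z)=\Lambda z$ for $z<0$. Then $\lambda_t=\Psi'(Z_t)$.

**Lemma 4.4** (Dual Drift and Reserve).
$$\sum_t\lambda_t(g(\pi_t)-\gamma)\le\Psi(Z_{T+1})+CpT\log T,\qquad \sum_t(g(\pi_t)-\gamma)\ge Z_{T+1}-CpT .$$

The logarithmic branch of $\Psi$ bounds the regret, and its linear branch bounds the deficit. Appendix B proves the lemmas and Theorem 2.4.

## 5. Lower Bounds for a Fixed Noise Law

In both lower bounds the competing bids are i.i.d., lie in $[0,1]$ and have a known law. Only one scalar is unknown.

An expected constraint lets overspending on some runs cancel underspending on others, so a noisy estimate of the surplus need not be costly in itself. We add a rare, low-value type of impression. The bidder must buy most of these in one instance and cannot afford them in the other.

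**Proposition 5.1** (Expected Constraint). *Let $G\in\mathcal G_L$ and $c=1/(1600L)$. Suppose that $p=S(z)$ satisfies*
$$1\le Tp\le c\,\kappa(z)\sqrt{T/p}.\tag{3}$$
*There are two instances with $d=2$, noise law $G$ and $\delta=1/(16L)$ such that every algorithm has, on at least one of them,*
$$R_T>Tp/4\qquad\text{or}\qquad V_T\ge2c\sqrt{T/p}\ge2Tp .$$

The proof uses only deterministic comparison policies. The instances have nonnegative uplift. They also satisfy the context diversity and overlap conditions of Hu et al. (2026, Assumption 2.7), with constants depending only on $L$.

A safe algorithm cannot cancel errors across runs. It must leave a reserve unspent, which gives a bound at every large horizon.

**Proposition 5.2** (Safe Bidding). *Let $G\in\mathcal G_L$ and $\delta\le1/(16L)$. There is $c_G>0$ such that $M_T^{\rm safe}(G)\ge c_GN_T(G)$ for all large $T$, already for $d=1$.*

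Appendix C proves both propositions and deduces Theorems 2.5 and 2.6.

## Conclusion and Perspective

With latent uplift, the cost of an RoS constraint depends on the upper tail of the competition, and every exponent between $1/2$ and $2/3$ occurs. We do not claim that the factor $\sqrt d$ is optimal or that Algorithm 1 runs in time polynomial in $d$. For the expected constraint, we have not determined rates below $\sqrt T$, or the value at each individual horizon for irregular tails.

## References

- Aggarwal, V. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- Brown, D. and Wegkamp, M. Weighted minimum mean-square distance from independence estimation. *Econometrica*, 2002.
- Feng, Z., Padmanabhan, S., and Wang, D. Online bidding algorithms for return-on-spend constrained advertisers. *WWW*, 2023.
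- Foster, D. and Rakhlin, A. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Hu, Z., Wen, Y., Yao, Y., Zhang, J., and Zhou, Z. Learning to bid with unknown private values in budget-constrained first-price auctions. Conference manuscript; revised version arXiv:2605.09448, 2026.
- Khan, S. and Tamer, E. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 2010.
- Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. *ICML*, 2018.
- Li, Y., Deng, Y., Tang, W., and Zhang, H. No-regret online autobidding algorithms in first-price auctions. 2025.
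- Mahdavi, M., Jin, R., and Yang, T. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.
- Manski, C. Closest empirical distribution estimation. *Econometrica*, 1983.
- Robinson, P. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
- Simchi-Levi, D. and Wang, C. Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*, 2023.
- Vijayan, S., Feng, Z., Padmanabhan, S., Shanmugam, K., Suggala, A., and Wang, D. Online bidding under RoS constraints without knowing the value. *WWW*, 2025.
- Wen, Y., Han, Y., and Zhou, Z. Joint value estimation and bidding in repeated first-price auctions. arXiv:2502.17292, 2025.

## A. Proof Details of Section 3

*Proof of Lemma 3.1.* Let $P$ be the law of $(x_t,m_t)$. The events $A$, $J_\varphi$ and $A\cap J_\varphi$ are intersections of at most two halfspaces of $\mathbb R^{d+1}$, so they form a class of VC dimension $O(d)$. By Lemma D.1 and a union bound, with probability at least $1-T^{-2}$,
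$$|\sqrt{P_t(E)}-\sqrt{P(E)}|\le\eta_t\quad\text{for all such events }E\text{ and all }t .$$
Work on this event. Fix $t$ and write $\eta=\eta_t\ge t^{-1/2}$.

**Step 1: The test.** Replacing $P_t$ by $P$ changes the tested quantity by at most $3\eta$. For $\varphi=\phi_\star$ the population quantity is zero, so $\phi_\star$ passes. Hence $\varphi=\hat\phi_t$ passes too, and
$$\Big|\sqrt{P(A\cap J_\varphi)}-\sqrt{P(A)P(J_\varphi)}\Big|\le6\eta\quad\text{for all }A,J.\tag{4}$$

**Step 2: From halfspaces to points.** Put $\omega(x)=(\phi_\star-\varphi)^\top x$ and $\psi_J(x)=\mathbb P(\xi+\omega(x)\in J)$. For a fixed $x$, define
$$A_\pm=\{x':\pm(\omega(x')-\omega(x))\ge0\},\qquad w(x)=\min\{P(A_+),P(A_-)\}.$$
The function $\psi_J$ is monotone in $\omega$. So $\psi_J\ge\psi_J(x)$ on one of $A_\pm$, and $\psi_J\le\psi_J(x)$ on the other. Applying (4) to both and dividing by $\sqrt{P(A_\pm)}$ gives
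$$\big|\sqrt{\psi_J(x)}-\sqrt{P(J_\varphi)}\big|\le6\eta/\sqrt{w(x)}\quad\text{for all }J .$$

The algorithm estimates $P(J_\varphi)$ by $\hat S_t(u)$ or $1-\hat S_t(u)$. This is within $1/t$ of $P_t(J_\varphi)$, so its square root is within $2\eta$ of $\sqrt{P(J_\varphi)}$. Its square root is therefore within $8\eta/\sqrt{w(x)}$ of $\sqrt{\psi_J(x)}$, for every $J$. Taking $u=b-\varphi^\top x_t$ gives $\epsilon_t^2\le\min\{1,64\eta^2/w(x_t)\}$.

**Step 3: Averaging.** The quantity $w(x_t)$ is the smaller of two p-values, so $\mathbb P(w(x_t)\le s)\le2s$ given the past. Thus
$$\mathbb E_t\epsilon_t^2\le\int_0^1\min\{1,128\eta^2/y\}\,dy\le128\eta^2(1+\log T)\le D/t .$$
For the second claim, choose any $x$ with $w(x)>1/4$ and put $u_t=\omega(x)$. Step 2 bounds the error by $16\eta\le\sqrt{D/t}$. □

## B. Proof Details of Section 4

We work on the event of Lemma 3.1. We also apply Lemma D.2 five times, conditionally on the burn-in so that $p$ is fixed. The total failure probability is at most $T^{-2}+5T^{-4}\le1/T$. The constants $C$ do not depend on $C_2$ until that constant is fixed in Appendix B.5.

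### B.1. Proof of Lemma 4.1

The functional (1) is invariant under shifts, so assume $u_{t_0}=0$. Put $\tau=n^{-1/2}\ge D/t_0$ and $R=\hat S_{t_0}+\tau$. Lemma 3.1 gives $S/2\le R\le2S+3\tau$. We compare the minima in (1) for $R$ and for $S$ at each $z$.

- If $S(z)\ge\tau$, then $S/2\le R\le5S$ on $(-\infty,z]$. The minimum for $R$ is between $1/5$ and $8$ times the minimum for $S$.
- If $S(z)<\tau$, the minimum is at most $\sqrt n$ for $S$ and at most $5\sqrt n$ for $R$.

Letting $z\to-\infty$ shows that points of the first kind already give a supremum of at least $\sqrt n$ for $S$. Hence $N_n(G)/5\le N_n[R]\le8N_n(G)$, which is the first claim.

If $S(z)>p$, then $nS(z)>N_n(G)$. So (1) forces $\kappa(z)\sqrt{n/S(z)}\le pn$, as required. If $S(z)\le p<1$, apply this at points $z'<z$ with $S(z')\downarrow p$, and use $\kappa(z)\le\kappa(z')$. □

In the main loop we have $n^{-1/2}\le p\le\gamma\le1/2$. The definitions now give
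$$\frac Dt\le p\le\ell_t\le\frac12,\qquad \frac1p\le pn,\qquad n\log T\le T,\qquad \frac{\lambda_t^2}{\ell_t}\le Cp^2n .\tag{5}$$
Since $|\hat g_t|\le1/\ell_t$ and $e_t\le3$, they also give
$$|y_t|\le3/\ell_t\le a/4,\qquad \lambda_t^2y_t^2\le Cpn .\tag{6}$$

### B.2. Proof of Lemma 4.2

Drop the index $t$. If $\ell>p$, then $\ell\le(2/9)^2$, which settles the case $b^*=\bot$. Otherwise put $z=b^*-\phi_\star^\top x$. For $0<h\le1$, let $s=S(z-h)$.

If $h\le b^*$, the bid $b^*-h$ is available. Optimality of $b^*$ gives
$$\lambda h(1-s)\le\big(F(b^*)-F(b^*-h)\big)\big((1+\lambda)v-\lambda b^*\big)\le s(1+\lambda).$$
Thus $s/h\ge\lambda/(1+2\lambda)$. If $h>b^*$, Assumption 2.3 gives $s/h\ge\delta$.

As $\lambda\le4/\delta$, both cases yield $\kappa(z)\ge\delta^2\lambda/9$. Lemma 4.1 then gives $\max\{S(z),p\}\ge4\ell$. Since $p<\ell$, we conclude that $S(z)\ge4\ell$. □

### B.3. Proof of Lemma 4.3

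Drop the index $t$ within a round. Put $q=\int F\,d\mu$, $I=\hat q(1-\hat q)$ and $\Delta=\hat v-v$. The triangle inequality in $L^2(\mu)$ gives
$$|\sqrt q-\sqrt{\hat q}|\le\epsilon,\qquad|\sqrt{1-q}-\sqrt{1-\hat q}|\le\epsilon .\tag{7}$$

**Step 1: One round.** Let $\mu^*$ abstain with probability $\min\{1,p+\epsilon^2\}$ and play $b^*$ otherwise. It satisfies the constraint in Step 2 of Algorithm 2. This is immediate if $\ell\le\max\{p,\epsilon^2\}$. In the remaining case, Lemma 4.2 gives $(1-\hat F(b^*))^{1/2}\ge2\sqrt\ell-\epsilon\ge\sqrt\ell$.

Put $q^*=\hat q(\mu^*)$. First-order optimality and the AM–GM inequality give
$$\hat J(\mu^*)-\hat J(\mu)\le-\frac{p(q^*-\hat q)(1-2\hat q)}I,\qquad |(q^*-\hat q)\Delta|\le\frac{p(q^*-\hat q)^2}I+\frac{I\Delta^2}{4p}.$$
The two right sides sum to at most $p+I\Delta^2/(4p)$, because
$$(q^*-\hat q)^2-(q^*-\hat q)(1-2\hat q)=I-q^*(1-q^*)\le I .$$
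For every distribution $\nu$ we have $|J(\nu)-\hat J(\nu)+\hat q(\nu)\Delta|\le4\epsilon$. Also $J(b^*)-J(\mu^*)\le p+\epsilon^2$. Therefore
$$J(b^*)-J(\mu)\le2p+9\epsilon+I\Delta^2/(4p).\tag{8}$$

**Step 2: Regression.** In this step, $\mathbb E$ conditions on the past and on $x_t$. Put $U=(W-\hat q)\Delta$. The loss of $\hat\theta_t$ minus the loss of $\theta_\star$ is
$$X=U^2-2U\big(Y-(W-\hat q)v\big),\qquad |X|\le6|U|\le12 .$$
Let $\bar v_0=\mathbb E v_{t,0}$. Given $W$, the variable $Y-(W-\hat q)v$ has mean $\bar v_0+\hat qv\in[0,1]$. Hence
$$\mathbb EX\ge\mathbb EU^2-2|\Delta||q-\hat q|.$$
Here $\mathbb EU^2=I'\Delta^2$, with $I'=q(1-q)+(q-\hat q)^2$.

By (7) and $\min\{q,1-q\}\le2I'$, we have $|q-\hat q|\le3\epsilon\sqrt{I'}+\epsilon^2$. With $|\Delta|\le2$ and $I\le I'+|q-\hat q|$, this gives
$$\mathbb EX\ge\tfrac12\mathbb EU^2-22\epsilon^2,\qquad I\Delta^2\le3\,\mathbb EU^2+12\epsilon^2 .$$

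**Step 3: Summation.** Let $\Sigma=\sum_t\mathbb E_tU_t^2$. Lemma D.3 gives $\sum_tX_t\le Cd\log T$, and Lemma 3.1 gives $\sum_t\mathbb E_t\epsilon_t^2\le D\log T$. Applying Lemma D.2 to $X_t$ yields
$$\Sigma/2\le CD\log T+C\sqrt{\Sigma\log T}.$$
Thus $\Sigma\le CD\log T$, and so $\sum_t\mathbb E_t[I_t\Delta_t^2]\le CD\log T$. Summing (8) gives the bound $2pT+18\sqrt{DT}+CD\log T/p$. This is at most $CpT\log T$, since $p^2\ge D/T$. □

### B.4. Proof of Lemma 4.4

**Step 1: Bias and variance.** Given the past and $x_t$, the mean of $\hat g_t-g_t$ is $\bar v_0(q-\hat q)/(1-\hat q)$. By (7) and $1-\hat q\ge\ell$, its absolute value is at most $2\epsilon/\sqrt\ell+\epsilon^2/\ell$. The conditional second moment of $\hat g_t$ is at most
$$1+\frac{1-q}{(1-\hat q)^2}\le1+\frac2\ell+\frac{2\epsilon^2}{\ell^2}.$$
The floor $\ell_t$ does not depend on $x_t$. Averaging over $x_t$ and using (5) gives
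$$0\le g(\pi_t)-\gamma-\mathbb E_ty_t\le2e_t,\qquad\mathbb E_ty_t^2\le C/\ell_t .\tag{9}$$

By (5), $\sum_t\lambda_te_t\le Cp\sqrt n\sqrt{DT}=CpT$ and $\sum_t\mathbb E_t[\lambda_t^2y_t^2]\le Cp^2nT$. Apply Lemma D.2 to $\lambda_ty_t$ and to $\lambda_t^2y_t^2$, using (6) and $n\log T\le T$. With (9), this gives
$$\sum_t\lambda_t(g(\pi_t)-\gamma)\le\sum_t\lambda_ty_t+CpT,\qquad\sum_t\lambda_t^2y_t^2\le Cp^2T^2 .\tag{10}$$

**Step 2: The reserve.** Put $H=H_{T+1}$. Since $Z_t^+\le H$, (5) and (9) give
$$\log T\sum_t\mathbb E_ty_t^2\le CT\log T\cdot p^2n\frac{(a+H)^2}{a^2}\le\frac{C(a+H)^2}{C_1^2},$$
where $C$ does not depend on $C_1$. Lemma D.2, applied to $y_t$, gives
$$\sum_t(y_t-\mathbb E_ty_t)\le C(a+H)/C_1+C\log T/p .$$
Fix $C_1$ so that the first term is at most $(a+H)/2$. The second term is at most $CpT$ by (5). Now (9) yields
$$\sum_t(g(\pi_t)-\gamma)\ge Q_{T+1}-H/2-CpT,$$
which is the second claim.

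**Step 3: The potential.** Let $h_t=H_{t+1}-H_t\in[0,y_t^+]$. The increment $Z_{t+1}-Z_t=y_t-h_t/2$ has absolute value at most $|y_t|\le a/4$. Between $Z_t$ and $Z_{t+1}$, the derivative $\Psi'$ is therefore Lipschitz with constant $4\lambda_t^2/(\Lambda a)$. Hence
$$\lambda_ty_t\le\Psi(Z_{t+1})-\Psi(Z_t)+\frac{2\lambda_t^2y_t^2}{\Lambda a}+\frac{\lambda_th_t}2 .\tag{11}$$
If $h_t>0$, then $Z_{t+1}=H_{t+1}/2$, so $a+Z_t^+\ge(a+H_{t+1})/2$. As $H\le aT$,
$$\sum_t\lambda_th_t\le2\Lambda a\sum_t\frac{h_t}{a+H_{t+1}}\le2\Lambda a\log(1+T).$$
Summing (11) and using (10) proves the first claim. □

### B.5. Proof of Theorem 2.4

If $n<16$, abstention is safe and $R_T\le T\le4\sqrt{DT}$, which suffices by (2). Assume $n\ge16$. Lemma 4.1 and (2) give
$$pT\le40DN_n(G)\le40\sqrt D\,N_T(G).$$
The failure event adds at most $2$ to the regret. It is therefore enough to show that, outside this event, $\sum_tg_t\ge0$ and the policies played fall short of $T\cdot\mathrm{OPT}$ by at most $CpT\log T$.

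Suppose first that the main loop is entered. It has $T_1\ge3T/4$ rounds. Let $\mathrm{OPT}_\gamma=\sup\{r(\pi):g(\pi)\ge\gamma\}$. For every policy $\pi$,
$$r(\pi)+\lambda_tg(\pi)=(1+\lambda_t)\,\mathbb E_tJ_t(\pi(x_t)).$$
Lemmas 4.3 and 4.4 thus give
$$T_1\mathrm{OPT}_\gamma-\sum_tr(\pi_t)\le\Psi(Z_{T+1})+CpT\log T .\tag{12}$$

**Safety.** Let $\Gamma=\sum_t(g(\pi_t)-\gamma)$, and suppose that $s=-\Gamma/T_1>0$. The Slater policy has $g-\gamma\ge\delta/2$ and $r\ge0$. Mix it, with weight $s/(s+\delta/2)$, into the average of the policies $\pi_t$. The mixture has surplus at least $\gamma$, so
$$T_1^{-1}\sum_tr(\pi_t)\le\mathrm{OPT}_\gamma+2s/\delta .$$
The left side of (12) is therefore at least $\Lambda\Gamma/2$. By $\Psi(z)\le\Lambda z$ and Lemma 4.4, the right side is at most $\Lambda\Gamma+CpT\log T$. Hence $\Gamma\ge-CpT\log T$, which also holds trivially if $s\le0$.

Applying Lemma D.2 to $g_t$ now gives
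$$\sum_tg_t\ge\tfrac34C_2pT\log T-CpT\log T-C\sqrt{T\log T}.$$
Since $pT\ge\sqrt T$, we can fix $C_2$ so that this is nonnegative.

**Regret.** Mixing with the Slater policy gives $\mathrm{OPT}_\gamma\ge\mathrm{OPT}-\gamma/\delta$. Also $\Psi(Z_{T+1})\le\Lambda a\log(1+T)$, and the burn-in costs at most $\sqrt{DT}\le pT$. So (12) gives the required bound.

Finally, if $\gamma>\delta/2$, the algorithm abstains. Its surplus is zero, and its shortfall is at most $T\le2\gamma T/\delta\le CpT\log T$. □

## C. Proof Details of Section 5

Let $G\in\mathcal G_L$, so that $L\ge2$. Fix $z$ with $0<p=S(z)\le1/4$, and write $\kappa=\kappa(z)$. All instances use
$$m_t=\tfrac12-z+\xi_t\in[0,1].$$
Its CDF $F$ is $L$-Lipschitz, with $F(0)=0$, $F(1/2)=1-p$ and $F(1)=1$. We take $v_{t,1}=1$ and $v_{t,0}\sim\mathrm{Bernoulli}(1-v_t)$, so only losses carry information. We use three facts.

- **Shading costs wins.** For $b<1/2$ we have $1-F(b)\ge\kappa(\frac12-b)$. So a distribution $\mu$ over actions with losing probability $s$ satisfies
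$$\int F(b)(\tfrac12-b)\,d\mu\le s/\kappa .\tag{13}$$
- **Slater margin.** The bid $\frac12-\frac1{2L}$ wins with probability at least $1/4$.
- **Information.** The KL divergence from $\mathrm{Bernoulli}(u)$ to $\mathrm{Bernoulli}(u')$ is at most $(u-u')^2/(u'(1-u'))$.

### C.1. Proof of Proposition 5.1

**Step 1: Instances.** Put
$$h=\frac1{16\sqrt{pT}}\le\frac1{16},\qquad\Delta=\frac h{100L},\qquad\varepsilon=\frac{12p}h .$$
Condition (3) says that $p\le\kappa\Delta$. In particular $12p<1$ and $\varepsilon<1$.

The context is $x=(\sigma,1)/\sqrt2$. The type $\sigma$ equals $1$, $\varepsilon$ or $0$ with probabilities $1/2$, $h/2$ and $(1-h)/2$. Take $\phi_\star=(0,\sqrt2(\frac12-z))$ and $\theta_\star=(\sqrt2v,0)$, so that the mean uplift is $\sigma v$. The two instances have $v=v_+=\frac12+h$ and $v=v_-=\frac12$.

Both parameters have norm at most one, since $\frac12-z=\mathbb Em_t\in[0,(1+p)/2]$. Bidding $\frac12-\frac1{2L}$ on type $1$ alone gives surplus at least $1/(16L)$. Types $1$ and $0$ give a constant lower bound on the eigenvalues of $\mathbb E[xx^\top]$. Uniform bidding has overlap $\int_0^1F(1-F)\,db\ge L^{-1}\int F(1-F)\,dF=1/(6L)$.

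**Step 2: Consequences of low regret.** Suppose that $R_T\le Tp/4$ on both instances. Let $s_\pm$ be the probability of losing given type $1$, and $w_\pm$ the probability of winning given type $\varepsilon$. Both are averaged over rounds and histories. Since $\varepsilon h=12p$, the expected reward per round is
$$\tfrac12v_\pm(1-s_\pm+12pw_\pm).$$

Under $v_+$, bidding $1/2$ on types $1$ and $\varepsilon$ only is feasible, and earns $\frac12v_+(1-p)(1+12p)$. Hence $s_++12p(1-w_+)\le3p$. This gives $s_+\le3p$ and $w_+\ge3/4$.

Under $v_-$, bidding $1/2$ on type $1$ only is feasible. Hence $s_-\le2p+12pw_-\le14p$.

**Step 3: Indistinguishability.** A loss on type $\sigma$ contributes at most $4\sigma h^2$ to the KL divergence. By the chain rule, the laws of the full history satisfy
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac T2\cdot3p\cdot4h^2+\frac{Th}2\cdot4\varepsilon h^2=30pTh^2<\frac18 .$$
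By Pinsker's inequality, their total variation distance is at most $1/4$.

Consider the time average of the probability of winning, given the observed past and given that the current type is $\varepsilon$. It is the same $[0,1]$-valued function of the history in both instances, and its expectations are $w_\pm$. Hence $w_-\ge1/2$.

**Step 4: Violation.** Since $b\ge F(b)/L$, Jensen's inequality bounds the mean payment on type $\varepsilon$ under $v_-$ from below by $w_-^2/L\ge1/(4L)$. Type $0$ has nonpositive surplus. By (13), the expected surplus per round under $v_-$ is at most
$$\frac12\Big(\frac{14p}\kappa+6p-\frac h{4L}\Big)\le\frac12(20\Delta-25\Delta)\le-2\Delta .$$
So $V_T\ge2T\Delta=2c\sqrt{T/p}$. □

### C.2. Proof of Proposition 5.2

Take $d=1$, $x_t=1$ and a mean uplift $v\in[\frac12-\frac1{8L},\frac12]$. For a distribution $\mu$ over actions, put $q(\mu)=\int F\,d\mu$ and $g(\mu)=\int F(b)(v-b)\,d\mu$. Let $1-s=\max\{q(\mu):g(\mu)\ge0\}$, which is attained by compactness. By Slater's condition there is $\lambda\ge0$ with
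$$q(\mu)+\lambda g(\mu)\le1-s\quad\text{for all }\mu .\tag{14}$$

**Step 1: A safe algorithm holds a reserve.** Let $s_0=1280^{-2}$. We claim that for an absolute constant $c'>0$,
$$L^2/T\le s\le s_0\quad\Longrightarrow\quad M_T^{\rm safe}(G)\ge c'\min\{sT,\lambda\sqrt{T/s}\}.\tag{15}$$

Put $\Delta=1/(16\sqrt{sT})$ and $v'=v-\Delta\ge\frac12-\frac1{4L}$. Both values have Slater margin at least $1/(16L)$. Let $\mathbb P$ and $\mathbb P'$ be the two laws of the history. Define
$$B=\sum_t(1-F(b_t)),\qquad\Gamma=\sum_tF(b_t)(v-b_t),\qquad\Gamma'=\Gamma-\Delta(T-B).$$
Under $v$, the difference $\sum_tg_t-\Gamma$ is a martingale sum with variance at most $T$. Safety and $g_t\ge-1$ therefore give $\mathbb E\Gamma^-\le2\sqrt T$. In the same way $\mathbb E'(\Gamma')^-\le2\sqrt T$.

The regret under $v$ is $R_T=v(\mathbb EB-sT)$. If $\mathbb EB>2sT$, the claim holds. Otherwise $\mathrm{KL}(\mathbb P\|\mathbb P')\le2sT\cdot5\Delta^2<1/8$, so the total variation distance is at most $1/4$. Markov's inequality gives
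$$\mathbb P'(\Gamma'<-16\sqrt T)\le\tfrac18,\qquad\mathbb P(B>T/2)\le4s\le\tfrac18 .$$
So $\Gamma\ge\Delta T/2-16\sqrt T$ with $\mathbb P$-probability at least $1/2$. As $s\le s_0$, we have $\Delta T\ge80\sqrt T$, and hence
$$\mathbb E\Gamma\ge\Delta T/4-10\sqrt T\ge\Delta T/8 .$$
By (14), $R_T\ge v\lambda\,\mathbb E\Gamma$. This proves (15).

**Step 2: Choosing the instance.** Pick $z$ at which the minimum in (1) is at least $N_T(G)/2$, and put $p=S(z)$. Then $pT\ge\sqrt T/2$.

*Case 1: $p/\kappa\le s_0/(5L)$.* Put $h=4p/\kappa\le1/(8L)$ and $v=\frac12-h$. Bidding $v$ is feasible, so $s\le p+Lh\le s_0$. Applying (13) to an optimal $\mu$ gives $0\le s/\kappa-h(1-s)$, so $s\ge2p$. In particular $sT\ge L^2$ for large $T$.

Applying (14) to the bid $1/2$ gives $\lambda\ge(s-p)/h\ge s/(2h)$. Therefore
$$\lambda/\sqrt s\ge\sqrt p/(2h)=\kappa/(8\sqrt p).$$
Now (15) gives $M_T^{\rm safe}(G)\ge c'N_T(G)/16$.

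*Case 2: $p/\kappa>s_0/(5L)$.* Then $\kappa/\sqrt p\le\sqrt{5L/s_0}$, so $N_T(G)\le2\sqrt{5LT/s_0}$. Use instead a fixed $z$ with $S(z)=s_0$, and take $v=1/2$. Then $s\le s_0$.

Winning surely requires bids above $1/2$, which is infeasible. So $s>0$, and (14) at the bid $1$ forces $\lambda>0$. Both numbers depend only on $G$. Thus (15) gives a lower bound of order $\sqrt T$ for large $T$. □

### C.3. Proof of Theorem 2.5

The instances above embed in any larger dimension by adding zero coordinates. Part 1 follows from Theorem 2.4 and Proposition 5.2. The "if" direction of part 2 follows from Theorem 2.4.

For the converse, suppose that $M_t^{\rm exp}(G)\le\sqrt t\,\chi(t)$ for all $t\ge1$, where $\chi\ge1$ is nondecreasing. We show that $N_T(G)=O(\sqrt T\chi(T))$. Taking $\chi(t)$ to be a multiple of $t^{e-1/2}\log^k(2t)$ then finishes the proof.

Fix $z$ with $p=S(z)>0$, and let $t=\min\{T,\lfloor c^2\kappa^2/p^3\rfloor\}$. If $tp\ge1$, then (3) holds at horizon $t$, and Proposition 5.1 gives $p\sqrt t\le4\chi(T)$. If $tp<1$, this inequality is trivial.

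If $t=T$, it follows that $Tp\le4\sqrt T\chi(T)$. Otherwise $c^2\kappa^2/p^3\le t+1$, so
$$c\kappa/\sqrt p\le p\sqrt{t+1}\le5\chi(T).$$
In both cases the minimum in (1) is at most $(5/c)\sqrt T\chi(T)$. □

### C.4. Proof of Theorem 2.6

We first note that, for $1\le\alpha\le2$,
$$\kappa=O(S^{1-1/\alpha})\ \text{ on }\{S>0\}\quad\Longrightarrow\quad N_T(G)=O(T^{2/(2+\alpha)}).\tag{16}$$
To see this, use the first term in (1) when $S(z)\le T^{-\alpha/(2+\alpha)}$, and the second term otherwise.

**Part 1.** Write $z=z_+-u$. For small $u$, taking $h=u$ gives $\kappa(z)=O(u^{\alpha-1})$. For the remaining $u$, $S(z)$ is bounded below and $\kappa\le1$. So (16) and Theorem 2.4 give the upper bounds.

Conversely, $S(z_+-u)=\Omega(u^\alpha)$ on $(0,2]$ and $(u+h)^\alpha/h\ge u^{\alpha-1}$. Hence $\kappa(z)=\Omega(u^{\alpha-1})$ for $u\le1$. Take $u=c''T^{-1/(2+\alpha)}$ with $c''>0$ small. Then (3) holds for all large $T$, and Proposition 5.1 gives $M_T^{\rm exp}(G)=\Omega(T^{2/(2+\alpha)})$. Safe algorithms have $V_T\le2$, so the same bound holds for $M_T^{\rm safe}(G)$.

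**Part 2.** Let $p=S(z)>0$ and $h=p^{1/(1+\beta)}\le1$. Some point of $[z,z+h]$ has density at most $p/h$. So the density is at most $p/h+K(2h)^\beta$ on $[z-h,z]$, and $S(z-h)\le(2+2K)p$. Therefore
$$\kappa(z)\le(2+2K)\,p^{\beta/(1+\beta)} .$$
Now (16) with $\alpha=1+\beta$ and Theorem 2.4 give the upper bound, uniformly over the class.

For the lower bound, take the density proportional to $(\frac14-|u|)^\beta$ on $|u|<\frac14$. It belongs to $\mathcal G_4$, has Hölder constant at most $16$, and has tail exponent $\alpha=1+\beta$. Part 1 applies. □

## D. Technical Lemmas

The constants in this appendix are absolute, and $T\ge3$.

**Lemma D.1** (Relative VC Inequality; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). *Let $\hat P$ be the empirical law of $k\le T$ i.i.d. samples from $P$. For a class of events of VC dimension at most $V$, where $V\ge1$, with probability at least $1-T^{-3}$,*
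$$\sup_E\big|\hat P(E)^{1/2}-P(E)^{1/2}\big|\le C\sqrt{V\log T/k}.$$

**Lemma D.2** (Freedman, 1975, with a union bound over dyadic variance levels). *Let $(X_t)$ be an adapted sequence of at most $T$ terms with $|X_t|\le B$ for a constant $B$. With probability at least $1-T^{-4}$,*
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le C\Big(\log T\sum_t\mathbb E_tX_t^2\Big)^{1/2}+CB\log T .$$

**Lemma D.3** (Hazan et al., 2007, Theorem 2). *On the unit ball of $\mathbb R^d$, Online Newton Step has regret at most $Cd\log T$ on any sequence of at most $T$ losses that are $\frac18$-exp-concave with gradients of norm at most $4$.*

The losses in Algorithm 2 meet these conditions, because their residuals are at most $2$ in absolute value and their features have norm at most $1$.
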